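# Convergence of Finite-Depth EDIIS Without Contractivity, Under a Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the energy-minimizing form of the EDIIS algorithm with $m+1$ stored points. The energy has an $L$-Lipschitz gradient and need not be convex, and the iterates are assumed to have a gap $\gamma$, which in electronic structure is the HOMO–LUMO gap. If the point of least weight is deleted when storage is full, and $L/\gamma<m+1$, then the residuals tend to zero from any initial history. For finite-basis Hartree–Fock models the iterates themselves converge. No deletion rule improves the threshold $m+1$.

Deleting the oldest point gives a different theory. From a single starting point it converges if an error bound also holds and the depth is large enough; for convex energies a depth nearly linear in $L/\gamma$ suffices. Without the error bound no depth suffices: for every $m$ the method cycles on a smooth, everywhere gapped problem with $L/\gamma$ below an absolute constant. For odd $m\ge3$ we also give a Hartree–Fock cycle, whose gap is uniform after the first $m+1$ steps.

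**Key words.** EDIIS, Anderson acceleration, self-consistent field iteration, Hartree–Fock, global convergence

**AMS subject classifications.** 65H10, 81V55, 90C26

## 1. Introduction.

This paper asks how much storage the EDIIS algorithm of Kudin, Scuseria, and Cancès [12] needs when the underlying fixed point map is not a contraction. EDIIS was invented for self-consistent field (SCF) problems on which Picard iteration fails. Chen and Kelley [8] proved that it converges globally for contractions, but there Picard iteration converges too. We show that, with a suitable deletion rule, depth $m$ raises the admissible bound on the Lipschitz constant from $1$ to exactly $m+1$. We also show that the sliding window analyzed in [8] has no comparable property for nonconvex energies.

The rest of this section sets out the problem, earlier results, and the algorithm. Section 2 contains the convergence theorems, and section 3 contains examples that mark their limits.

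All spaces are finite dimensional real inner product spaces, and matrices carry the Frobenius inner product. Let $K$ be compact and convex. Let $E$ be continuously differentiable near $K$, with $\nabla E$ Lipschitz on $K$ with constant $L$. Then

$$
|E(z)-E(x)-\langle\nabla E(x),z-x\rangle|\le \tfrac L2\|z-x\|^2,\qquad x,z\in K. \tag{1.1}
$$

We write $E^*=\min_K E$. The fixed point problem is

$$
x=G(x),\qquad G(x)\in\operatorname*{argmin}_{v\in K}\,\langle\nabla E(x),v\rangle . \tag{1.2}
$$

The residual is $F(x)=G(x)-x$. We also use the continuous, nonnegative function

$$
g(x)=\max_{v\in K}\langle \nabla E(x),x-v\rangle=\langle\nabla E(x),x-G(x)\rangle .
$$

A point $x\in K$ is *$\gamma$-gapped*, where $\gamma>0$, if

$$
\langle\nabla E(x),z-G(x)\rangle\ge\tfrac\gamma2\|z-G(x)\|^2\quad\text{for all }z\in K. \tag{1.3}
$$

Adding (1.3) for two such points shows that $G$ is Lipschitz on the set of $\gamma$-gapped points with constant

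$$
\kappa=L/\gamma .
$$

Our interest is in the noncontractive case, so we take $\kappa\ge1$ throughout, enlarging $L$ if necessary.

In electronic structure $K$ is the set of real symmetric or complex Hermitian density matrices

$$
\mathcal D_{n,N}=\{D\ (n\times n):\ 0\preceq D\preceq I,\ \operatorname{tr}D=N\},\qquad 0<N<n.
$$

Up to a constant factor, $\nabla E(D)$ is the Fock matrix. The map $G$ is the SCF map, and its fixed points are Aufbau solutions. The Hartree–Fock energy is quadratic and in general nonconvex.

In this setting (1.3) follows from a HOMO–LUMO gap. Suppose the ordered eigenvalues of $\nabla E(D)$ satisfy $\lambda_{N+1}-\lambda_N\ge\gamma$. Let $P$ project onto the first $N$ eigenvectors, and let $\mu=(\lambda_N+\lambda_{N+1})/2$. For $Z\in K$ we have, in the eigenbasis,

$$
\langle\nabla E(D),Z-P\rangle=\sum_i|\lambda_i-\mu|\,|Z_{ii}-P_{ii}|\ge\gamma\,(N-\operatorname{tr}ZP)\ge\tfrac\gamma2\|Z-P\|^2 ,
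$$

because $\operatorname{tr}Z^2\le N$. A uniform gap along the iteration is the *uniform well-posedness* assumption of Cancès and Le Bris [6].

### 1.1. Convergence theory.

Chen and Kelley [8] consider iterations that take convex combinations of the last $m+1$ values of a contraction with constant $c$. They prove global r-linear convergence with factor $c^{1/(m+1)}$, whatever the weights. They also obtain the local factor $c$ for continuously differentiable maps and weights that do not increase the residual. Extensions to nonsmooth contractions appear in [2, 3].

Anderson acceleration, which allows negative weights, can diverge at every depth $m\ge2$ even for contractions [18]. Pollock and Rebholz [17] give one-step estimates for it that cover some noncontractive maps. Safeguarded variants are globally convergent for nonexpansive maps [4, 20].

For SCF problems, local convergence of damped iteration is analyzed in [7]. Levitt [15] used the Łojasiewicz inequality to study the gradient, Roothaan, and level-shifting methods, and we borrow that technique in Theorem 2.4.

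The closest result that needs no contractivity concerns the optimal damping algorithm [5]. Under uniform well-posedness its energies decrease and its residuals tend to zero. That method is the Frank–Wolfe algorithm (see [1]), whose descent estimate under a condition like (1.3) goes back to Levitin and Polyak [14]. The same estimate applies to EDIIS with unlimited storage, because the current mixture remains available at the next step. With finite storage this is no longer so, and the energy can increase.

### 1.2. The EDIIS algorithm.

The algorithm keeps a list $S_k$ of at most $m+1$ points of $K$, where $1\le m\le\infty$ is the *depth*.

**Algorithm 1.1. EDIIS($m$).**

Given $S_0$, for $k=0,1,\dots$:

1. Choose weights $\alpha_v\ge0$, $v\in S_k$, with sum one, that minimize $E(\sum\alpha_vv)$. Set $x_k=\sum\alpha_vv$.
2. Set $v_{k+1}=G(x_k)$. Stop if $v_{k+1}=x_k$.
3. If $S_k$ has $m+1$ entries, delete one. Append $v_{k+1}$ to obtain $S_{k+1}$.

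The *sliding window* deletes the oldest entry. The *least-weight rule* deletes an entry with the smallest $\alpha_v$, and so needs no extra evaluation of $E$ or $G$. A *single start* means $S_0=(v_0)$.

Step 1 is the energy minimization of [12], not the residual minimization displayed in [8]. The distinction plays no role in the global theorem of [8], but our proofs depend on it. For Hartree–Fock, step 1 is exactly the quadratic program of [12], and it also coincides with the ADIIS subproblem [9]. For Kohn–Sham energies, codes minimize a quadratic model of $E$ instead. We do not analyze that approximation.

In optimization terms, Algorithm 1.1 is a truncation of the fully corrective Frank–Wolfe method [11]. Deleting the least weight is an old idea. It occurs in restricted simplicial decomposition [10], which also stores the current mixture, and in sparse greedy methods [19]. Moving weight from an old point to a new one is the pairwise step analyzed in [13]. For convex problems, Zhou, Gupta, and Udell [21] avoid storing the mixture by using storage of the order of the dimension. Theorem 2.3 needs neither the stored mixture nor convexity, and its depth does not depend on the dimension.

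Our standing hypothesis is the following, with $K_0=\{x\in K:E(x)\le E(x_0)\}$.

**Assumption 1.1.** *Every iterate $x_k$ that lies in $K_0$ is $\gamma$-gapped.*

This holds under uniform well-posedness. It also holds, with no reference to the iteration, if all points of $K_0$ are $\gamma$-gapped.

## 2. Convergence results.

An iteration that stops has solved (1.2), so we consider only iterations that do not stop. Write

$$
f_k=E(x_k),\qquad y_k=\nabla E(x_k),\qquad g_k=g(x_k).
$$

If $x_k$ is $\gamma$-gapped, then (1.3) with $z=x_k$ gives

$$
0<\|F(x_k)\|^2\le 2g_k/\gamma . \tag{2.1}
$$

For convergence rates we use the *error bound*

$$
E(x)-E^*\le\chi\, g(x), \tag{2.2}
$$

with a constant $\chi\ge1$. If $E$ is convex, (2.2) holds on $K$ with $\chi=1$.

### 2.1. Global convergence.

Call an entry of $S_k$ *active* if its weight is positive. The key fact is that (2.1) holds not only for the mixture $x_k$ but for each active point separately, however small its weight.

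**Lemma 2.1.** *Let $x_k$ be $\gamma$-gapped, and let $b$ be a convex combination of active points of $S_k$. Then*

$$
\langle y_k,b-v_{k+1}\rangle=g_k\quad\text{and}\quad\|b-v_{k+1}\|^2\le 2g_k/\gamma .
$$

*Proof.* Since $x_k$ minimizes $E$ on $\operatorname{conv}S_k$, we have $\langle y_k,v-x_k\rangle\ge0$ for all $v\in S_k$. The weighted sum of these numbers is zero, so they vanish at the active points. Hence $\langle y_k,b-x_k\rangle=0$, which is the first claim. The second is (1.3) with $z=b$. ∎

The new point can therefore take over the weight of the deleted point at a controlled cost.

**Lemma 2.2.** *Let $x_k$ be $\gamma$-gapped. Let $a$ be the weight of the entry deleted at step $k$, with $a=0$ if none is deleted. Then for all $t\in[a,1]$,*

$$
f_{k+1}\le f_k-t(1-\kappa t)\,g_k .
$$

*Proof.* Choose numbers $0\le\beta_v\le\alpha_v$ with sum $t$ and with $\beta_v=\alpha_v$ for the deleted entry. Write $\sum\beta_vv=tb$, where $b$ is a convex combination of active points. Then

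$$
z=x_k+t(v_{k+1}-b)=t\,v_{k+1}+\sum_v(\alpha_v-\beta_v)v
$$

lies in $\operatorname{conv}S_{k+1}$. By (1.1) and Lemma 2.1,

$$
f_{k+1}\le E(z)\le f_k-tg_k+\tfrac L2t^2\cdot\tfrac{2g_k}{\gamma}. \qquad ∎
$$

**Theorem 2.3.** *Let Assumption 1.1 hold, and let*

$$
\kappa<m+1 .
$$

*Set $\omega=1/(4\kappa)$ if $m+1\ge2\kappa$, and $\omega=(m+1-\kappa)/(m+1)^2$ otherwise. Then, from any initial list, EDIIS($m$) with the least-weight rule satisfies $f_{k+1}\le f_k-\omega g_k$ and*

$$
\sum_{k=0}^\infty\|F(x_k)\|^2\le\frac{2(f_0-E^*)}{\gamma\,\omega}. \tag{2.3}
$$

*Every limit point of $\{x_k\}$ is a $\gamma$-gapped fixed point of $G$.*

*If in addition (2.2) holds at the iterates, then*

$$
f_k-E^*\le(1-\omega/\chi)^k(f_0-E^*), \tag{2.4}
$$

*and $x_k$ converges r-linearly to a minimizer of $E$.*

*Proof.* The smallest of $m+1$ weights is at most $1/(m+1)$. Suppose $x_k\in K_0$, and apply Lemma 2.2 with $t=\max\{a,1/(2\kappa)\}$. The function $t(1-\kappa t)$ decreases for $t\ge1/(2\kappa)$, so its value is at least $\omega$. Thus $f_{k+1}\le f_k-\omega g_k$ and $x_{k+1}\in K_0$. By induction this holds for all $k$. Summation and (2.1) give (2.3).

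If a subsequence of $x_k$ tends to $\bar x$, then so does the corresponding subsequence of $G(x_k)$. Passing to the limit in (1.3) gives

$$
\langle\nabla E(\bar x),z-\bar x\rangle\ge\tfrac\gamma2\|z-\bar x\|^2\quad\text{for all }z\in K.
$$

Hence $G(\bar x)=\bar x$, and $\bar x$ is $\gamma$-gapped.

For $k\ge1$ we have $f_k<f_{k-1}$, so $x_k\notin\operatorname{conv}S_{k-1}$. The newest point $v_k$ must therefore be active at step $k$. Lemma 2.1 gives

$$
\|v_{k+1}-v_k\|\le\sqrt{2g_k/\gamma},\qquad k\ge1. \tag{2.5}
$$

Finally, (2.2) and the descent inequality imply (2.4). Then $g_k\le(f_k-E^*)/\omega$ decays geometrically. By (2.5) and (2.1), $v_k$ and $x_k$ converge r-linearly to a common limit, whose energy is $E^*$. ∎

The initial list is arbitrary, so the theorem also applies when the gap is present only from some step onward. Setting $m=0$ in the depth condition gives $\kappa<1$, the contraction condition for Picard iteration.

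For Hartree–Fock, convergence of the whole sequence requires neither an error bound nor isolated solutions. The next theorem includes the case $m=\infty$.

**Theorem 2.4.** *Let $K=\mathcal D_{n,N}$, and let $E$ be real analytic near $K$, as a finite-basis Hartree–Fock energy is. Let Assumption 1.1 hold, and let $\kappa<m+1$. Then, from any initial list, the iterates $x_k$ of EDIIS($m$) with the least-weight rule converge to a rank $N$ projector that solves (1.2).*

*Proof.* Let $\mathcal M$ be the compact analytic manifold of rank $N$ orthogonal projectors. It is the set of extreme points of $K$. The point $v_{k+1}$ is the unique minimizer of $\langle y_k,\cdot\rangle$ on $K$. Hence $v_{k+1}\in\mathcal M$, and $y_k$ is normal to $\mathcal M$ there. By (2.1) and (1.1),

$$
\begin{aligned}
\|\operatorname{grad}_{\mathcal M}E(v_{k+1})\|&\le\|\nabla E(v_{k+1})-y_k\|\le L\sqrt{2g_k/\gamma},\\
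|E(v_{k+1})-f_k|&\le(1+\kappa)g_k .
\end{aligned}\tag{2.6}
$$

Let $f_\infty=\lim f_k$ and $\eta_k=f_k-f_\infty>0$. Since $g_k\to0$, we have $E(v_k)\to f_\infty$.

The Łojasiewicz inequality [16] states that each $P\in\mathcal M$ has a neighborhood on which

$$
|E-E(P)|^\theta\le C\,\|\operatorname{grad}_{\mathcal M}E\|
$$

for some $\theta\in[1/2,1)$ and $C>0$. Finitely many such neighborhoods cover the compact set $\{P\in\mathcal M:E(P)=f_\infty\}$. Their union contains $v_k$ for all large $k$, and for those $k$ we may use the largest $\theta$ and $C$. Then (2.6) gives

$$
\eta_k\le(1+\kappa)g_k+C_1g_k^{1/(2\theta)},
$$

so $\eta_k^\theta\le C_2\sqrt{g_k}$ for large $k$. By concavity of $t^{1-\theta}$,

$$
\eta_k^{1-\theta}-\eta_{k+1}^{1-\theta}\ge(1-\theta)\,\eta_k^{-\theta}\,\omega g_k\ge\frac{(1-\theta)\omega}{C_2}\sqrt{g_k}.
$$

Thus $\sum\sqrt{g_k}<\infty$. By (2.5), $v_k$ converges in $\mathcal M$. By Theorem 2.3, $x_k$ has the same limit, and that limit is a fixed point. ∎

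### 2.2. Convergence of the sliding window.

Lemma 2.1 also limits the age of an active point. Such a point lies close to the current iterate, so it cannot date from a time when the energy error was much larger.

**Theorem 2.5.** *Consider sliding-window EDIIS($m$) from a single start. Let Assumption 1.1 hold, let (2.2) hold at every iterate in $K_0$, and let*

$$
m\ge4\kappa\chi\log(1+16\kappa^2).
$$

*Then every deleted point has weight zero, (2.4) holds with $\omega=1/(4\kappa)$, and $x_k$ converges r-linearly to a minimizer of $E$.*

*Proof.* Let $\varepsilon_k=f_k-E^*$ and $q=1/(4\kappa\chi)$. Suppose that all points deleted before step $k$ had weight zero. Lemma 2.2 with $t=1/(2\kappa)$ then shows that $x_0,\dots,x_k\in K_0$ and that

$$
\varepsilon_k\le(1-q)^{k-j}\varepsilon_j,\qquad j\le k.
$$

Applying (1.1) and (2.1) at the point $x_k+F(x_k)/(2\kappa)\in K$ gives $E^*\le f_k-g_k/(4\kappa)$. Hence $0<g_k\le4\kappa\varepsilon_k$.

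Suppose that $k\ge m$ and that the oldest point $v=v_{k-m}$ is active. By Lemma 2.1, $\langle y_k,v-x_k\rangle=0$ and $\|v-x_k\|^2\le8g_k/\gamma$. Since $v\in S_{k-m}$,

$$
\varepsilon_{k-m}\le E(v)-E^*\le\varepsilon_k+4\kappa g_k\le(1+16\kappa^2)(1-q)^m\varepsilon_{k-m}<\varepsilon_{k-m}.
$$

This is a contradiction, so the point deleted at step $k$ also has weight zero. By induction the iteration obeys the least-weight rule. Since $m+1\ge2\kappa$, Theorem 2.3 completes the proof. ∎

For convex energies, then, depth $O(\kappa\log 2\kappa)$ suffices. The theorem also covers nonconvex problems when the initial energy is below that of every nonminimal solution.

**Corollary 2.6.** *Let $c>E^*$, and suppose that all points of $K_c=\{x\in K:E(x)\le c\}$ are $\gamma$-gapped. Suppose that each fixed point $x^*\in K_c$ minimizes $E$ on $K$ and satisfies $\|x-x^*\|\le C\|F(x)\|$ for some $C$ and all nearby $x\in K_c$. Then there is $m_0$ such that, for all $m\ge m_0$, sliding-window EDIIS($m$) converges r-linearly to a minimizer from every single start in $K_c$.*

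The local inequality holds if $G$ is differentiable at $x^*$ and $I-G'(x^*)$ is nonsingular. The spectral radius of $G'(x^*)$ may exceed one.

*Proof.* Near such an $x^*$, (1.1) and (1.3) give

$$
E(x)-E^*\le g(x)+\tfrac L2\|x-x^*\|^2\le(1+\kappa C^2)\,g(x).
$$

The fixed points in $K_c$ are the zeros of $g$ there, so they form a compact set. Cover it by finitely many of these neighborhoods. On the rest of $K_c$, $g$ is bounded away from zero. Thus (2.2) holds on $K_c$ for some $\chi$, and Theorem 2.5 applies. ∎

## 3. Examples.

We first show that the depth condition in Theorem 2.3 is exact. We then show that the error bound cannot be removed from Theorem 2.5.

In the density matrix examples $N=1$, the matrices are real, and $\rho=\operatorname{diag}D$. We identify a site $j$ with the projector $e_je_j^T$. If $\nabla E(D)$ is diagonal, with its unique smallest entry at $j$, then $G(D)$ is the site $j$.

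### 3.1. Sharpness of the depth condition.

**Theorem 3.1.** *Let $1\le m<\infty$. In each case below there are a convex quadratic energy and an initial list for which, under every deletion rule, the residuals of EDIIS($m$) stay bounded away from zero.*

1. *$\kappa$ is any number greater than $m+1$, and every point of $K$ is $\gamma$-gapped.*
2. *$\kappa=m+1$, $K=\mathcal D_{m+2,1}$, and every iterate is $\gamma$-gapped.*
3. *$\kappa=12(m+1)$, $K=\mathcal D_{m+2,1}$, every iterate is $\gamma$-gapped, and the start is single.*

*Proof.* For case 1, let $K$ be the unit ball of $\mathbb R\times\mathbb R^{m+1}$, and let

$$
E(t,z)=-t+\tfrac\kappa2\|z\|^2 .
$$

On the unit ball, (1.3) holds with constant $\|\nabla E(x)\|\ge1$. So we may take $\gamma=1$ and $L=\kappa$.

Let $u_0,\dots,u_{m+1}\in\mathbb R^{m+1}$ be unit vectors forming a regular simplex centered at zero. Put $w_j=(\cos\phi,\sin\phi\,u_j)$, where $0<\phi<\pi/2$ and $\cos\phi=(m+1)/\kappa$. Suppose the list consists of all these points except $w_j$. Then

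$$
x_k=\Big(\cos\phi,\,-\frac{\sin\phi}{m+1}u_j\Big),\qquad y_k=-\frac{w_j}{\cos\phi},
$$

so $G(x_k)=w_j$. After any deletion the list again omits exactly one of the $m+2$ points. The residual norm is therefore a positive constant.

For the other cases number the sites $0,\dots,m+1$, and take $E(D)=\frac12\rho^TA\rho$.

In case 2 let $A=I$, and start with all sites but one. The gradient is $1/(m+1)$ on the listed sites and $0$ on the missing one. Thus $L=1$ and $\gamma=1/(m+1)$. The missing site is always returned, and the residual norm is at least one.

In case 3 let $A=\operatorname{tridiag}(-1,4,-1)$, so that we may take $L=6$. For any set $S$ of sites, the Neumann series shows that the entries of $A_S^{-1}\mathbf 1$ lie in $[1/4,1/2]$, where $A_S$ is the principal submatrix. If $|S|\le m+1$, the minimizer on $\operatorname{conv}S$ is therefore $\rho_S=\mu A_S^{-1}\mathbf 1$ with $\mu\ge2/(m+1)$. Its weights are all at least $\gamma:=1/(2m+2)$.

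Start from site $0$. When $S_k=\{0,\dots,k\}$ with $k\le m$, the gradient is $\mu$ on $S_k$, $-\rho_k$ at site $k+1$, and zero beyond. So site $k+1$ is returned, with gap at least $\gamma$. From step $m$ on, exactly one site is missing. The gradient there is nonpositive, so that site is returned with gap at least $\mu$. The residual norm is always at least one. ∎

Case 3 shows that, for convex energies, the depth in Theorem 2.5 is optimal up to a factor of order $\log 2\kappa$.

### 3.2. Failure of the sliding window at every depth.

**Theorem 3.2.** *There is an absolute constant $\kappa_0$ with the following property. For every finite $m\ge1$ there are a compact convex set $K$, a $C^\infty$ energy $E$, and a single start such that:*

- *every point of $K$ is $\gamma$-gapped, with $L/\gamma\le\kappa_0$;*
- *sliding-window EDIIS($m$) has a unique iterate at each step and is eventually periodic;*
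- *$\|F(x_k)\|\ge1$ for all $k\ge m^2$.*

For $m+1>\kappa_0$, Theorem 2.3 shows that the least-weight rule drives the residual to zero on the same problem from every initial list.

In the eventual cycle each iterate mixes the oldest and newest points, so each deletion undoes the progress just made. The difficulty is to reach such a history from a single point, since the energy decreases until deletions begin. We do this in $m$ rounds of $m$ steps. Each round has one more mixing step than the one before, and spends its remaining time on steps whose total effect on the energy is bounded.

*Proof.* *Step 1, the points.* Write $k=tm+i$ with $0\le i<m$. Call $k$ *mixed* if $i<t$, and *pure* otherwise. Define

$$
s_k=\begin{cases}1,&i\le t,\\2^{\,i-m},&i>t,\end{cases}
\qquad
\tau_k=2\sum_{l<k,\ l\text{ pure}}s_l^2 .
$$

Then $s_{k+1}\le2s_k$, and every $k\ge m^2$ is mixed. If $k$ is mixed, then $k\ge m$ and

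$$
s_{k-m}=s_k=s_{k+1}=1,\qquad \tau_{k+1}-\tau_{k-m}\le 8/3 . \tag{3.1}
$$

Indeed, the pure indices between $k-m$ and $k$ all belong to round $t-1$, and their values $s_l^2$ sum to at most $1+\frac14+\frac1{16}+\cdots$.

Let $p=2m+2$. Let $Y$ have an orthonormal basis consisting of vectors $e_j$ for $0\le j<m^2+p$ and vectors $b_l$ for pure $l$. Extend the notation by $e_{j+p}=e_j$ for $j\ge m^2$. Put

$$
v_k=s_ke_k+\sqrt2\sum_{l<k,\ l\text{ pure}}s_lb_l,\qquad
S_k=\{v_j:\max(0,k-m)\le j\le k\}.
$$

Let $J_k=\{k\}$ for pure $k$, and $J_k=\{k-m,k\}$ for mixed $k$. Let $x_k$ be the average of the points $v_j$, $j\in J_k$. We will construct a problem for which these are the iterates and lists.

All these data have period $p$ for $k\ge m^2+m$. It therefore suffices to treat steps in $I=\{0,\dots,m^2+m+p-1\}$.

Distinct points satisfy $\|v_j-v_l\|^2=s_j^2+s_l^2+|\tau_j-\tau_l|$, and $v_{k+1}\notin S_k$. Using $\tau_{k+1}=\tau_k+2s_k^2$ for pure $k$, and (3.1) for mixed $k$, we get

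$$
\|v-v_{k+1}\|^2\ge s_k^2\quad(v\in S_k),\qquad
\|v_j-v_{k+1}\|^2\le7s_k^2\quad(j\in J_k). \tag{3.2}
$$

We also need the following fact, for $k,l\in I$:

$$
\text{if $l$ is mixed and }v_{l-m},v_l\in S_k,\text{ then }k=l. \tag{3.3}
$$

If $l-m<m^2$, then $v_{l-m}$ occurs only once in the sequence, which forces $k\le l$. Also $v_l$ first occurs at index $l$, which forces $k\ge l$. If $l-m\ge m^2$, the two points occur in $S_k$ at indices that are at least $m^2$ and whose difference is congruent to $m$ modulo $2m+2$. These indices must be $k-m$ and $k$. Then $k\equiv l\pmod p$ and $k,l\ge m^2+m$, so $k=l$.

*Step 2, the gradients.* Let $Q$ be the orthogonal projection onto the span of the $b_l$. Put

$$
d=\sum_{j<m^2+p}s_je_j+\sqrt2\sum_{l\text{ pure}}s_lb_l,\qquad
E_0(x)=\langle d,x\rangle-\|x\|^2-\|Qx\|^2 .
$$

Since $\langle d,v_j\rangle=\|v_j\|^2$, we have $E_0(v_j)=-\tau_j$. By concavity,

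$$
E_0\ge-\tau_k\quad\text{on }\operatorname{conv}S_k. \tag{3.4}
$$

Using $\langle Qv_j,Qv_l\rangle=\min(\tau_j,\tau_l)$, we compute

$$
\delta_{kj}:=\langle\nabla E_0(v_{k+1}),v_j-v_{k+1}\rangle=\|v_j-v_{k+1}\|^2+2\max(\tau_{k+1}-\tau_j,0).
$$

This lies between $\|v_j-v_{k+1}\|^2$ and $3\|v_j-v_{k+1}\|^2$. Define

$$
y_k=\nabla E_0(v_{k+1})-\sum_{j\in J_k}\frac{\delta_{kj}-s_k^2}{s_k}\,e_j .
$$

Then $\langle y_k,v_j-v_{k+1}\rangle$ equals $s_k^2$ at the points indexed by $J_k$, and equals $\delta_{kj}$ at all other points. By (3.2),

$$
\begin{aligned}
\langle y_k,v_j-v_{k+1}\rangle&\ge\tfrac17\|v_j-v_{k+1}\|^2&&\text{for all }j,\\
\langle y_k,v-x_k\rangle&\ge0&&\text{for }v\in S_k,\\
\langle y_k,x_k-v_{k+1}\rangle&=s_k^2 .
\end{aligned}\tag{3.5}
$$

*Step 3, the energy.* Put $f_k=-\tau_k-s_k^2$ and

$$
q_k(x)=f_k+\langle y_k,x-x_k\rangle+\|x-x_k\|^2 .
$$

The Hessian of $q_k-E_0$ has operator norm at most $6$. By (3.2), its gradient at $x_k$ has norm at most $(4\sqrt7+40)s_k$. Its value at $x_k$ is $-s_k^2$ for pure $k$ and $-\frac32-(\tau_k-\tau_{k-m})$ for mixed $k$, so it has absolute value at most $5s_k^2$.

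For distinct $k,l\in I$ we have $\|x_k-x_l\|\ge s_k/2$. For pure $k$ this follows from the $e_k$ coordinate. For mixed $k$, (3.3) with $k$ and $l$ interchanged shows that the $e_{k-m}$ or the $e_k$ coordinate of $x_l$ vanishes. Hence the closed balls $B_k$, $k\in I$, with centers $x_k$ and radii $s_k/5$ are disjoint.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals one near zero and vanishes on $[1/25,\infty)$. Define

$$
E_1(x)=E_0(x)+\sum_{k\in I}\psi\big(\|x-x_k\|^2/s_k^2\big)\,\big(q_k(x)-E_0(x)\big).
$$

The $k$th cutoff has gradient $O(s_k^{-1})$ and Hessian $O(s_k^{-2})$ in operator norm, with constants independent of the dimension. The product rule and the bounds above give $\|\nabla^2E_1\|\le L_0$ for an absolute constant $L_0$. Moreover $E_1(x_k)=f_k$ and $\nabla E_1(x_k)=y_k$.

*Step 4, the subproblems.* We claim that $x_k$ is the unique minimizer of $E_1$ on $\operatorname{conv}S_k$. Let $x\ne x_k$ be in that set. By (3.4), $E_0(x)>f_k$, which settles the case in which $x$ lies in no ball.

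If $x\in B_l$, then $E_1(x)$ is a convex combination of $E_0(x)$ and $q_l(x)$. It is therefore enough to show that $q_l(x)>f_k$. For $l=k$ this follows from (3.5).

Let $l\ne k$. For each $j\in J_l$ the $e_j$ coordinate of $x$ is at least $s_l/2-s_l/5>0$, so $v_j\in S_k$. By (3.3), $l$ is pure. Then $v_l$ occurs only once in the sequence, so $l<k$. Now (3.5) gives

$$
q_l(x)\ge f_l-s_l^2=-\tau_{l+1}\ge-\tau_k>f_k .
$$

This proves the claim.

*Step 5, the set $K$.* Identify $Y$ with $\{0\}\times Y\subset\mathbb R\times Y$. Put

$$
M=\max_{k\in I}\|y_k\|,\qquad R=5M,\qquad E(t,x)=-Mt+E_1(x).
$$

Let $n_k$ be the unit vector in the direction of $\nabla E(x_k)=(-M,y_k)$. Let $K$ be the intersection over $k\in I$ of the balls of radius $R$

$$
\Big\{z:\ \langle n_k,z-v_{k+1}\rangle\ge\frac{\|z-v_{k+1}\|^2}{2R}\Big\}.
$$

Since $\|\nabla E(x_k)\|/(2R)\le\sqrt2/10<1/7$, (3.5) shows that $K$ contains every $v_j$. The definition of the $k$th ball then gives $G(x_k)=v_{k+1}$.

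Together with Step 4, this shows by induction that the sliding window started at $v_0$ produces the sequence of Step 1. For $k\ge m^2$ the $e_{k+1}$ coordinate of $F(x_k)$ equals one.

It remains to check the gap. The midpoint of two distinct points $v_j$ is interior to every ball, so Slater's condition holds. For $x\in K$, the optimality conditions at $w=G(x)$ therefore give $\nabla E(x)=\sum\mu_i\nu_i$. Here $\mu_i\ge0$, and the $\nu_i$ are the inward unit normals of those balls that have $w$ on their boundary. Each satisfies

$$
\langle\nu_i,z-w\rangle\ge\frac{\|z-w\|^2}{2R},\qquad z\in K.
$$

Also $\sum\mu_i\ge\|\nabla E(x)\|\ge M$. Hence (1.3) holds with $\gamma=M/R=1/5$, and we may take $\kappa_0=5L_0$. ∎

The example has dimension $O(m^2)$. Before the cycle begins, some of its residuals are exponentially small in $m$, so a stopping test with a fixed tolerance could end the iteration there. In the next example every residual has norm at least one.

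### 3.3. A Hartree–Fock cycle.

The restricted Hartree–Fock energy of two electrons on a lattice, with one-body Hamiltonian $H$ and interaction $V$, is

$$
E(D)=2\operatorname{tr}(HD)+\sum_{i,j}V_{ij}\,(2D_{ii}D_{jj}-D_{ij}^2),\qquad D\in\mathcal D_{n,1}. \tag{3.6}
$$

**Theorem 3.3.** *Let $m\ge3$ be odd, and let $n=3m+4$. There are a model (3.6), with $V$ positive definite and entrywise positive, and a single start at a projector, for which sliding-window EDIIS($m$) has the following properties.*

- *The lowest eigenvalue of every Fock matrix is simple.*
- *For $k\ge m+1$ the iterates are $\gamma$-gapped with $L/\gamma\le924$, where $L$ is computed after a term that is constant on $K$ has been removed from $E$.*
- *The sequence $v_1,v_2,\dots$ has period $3m+3$, and $\|F(x_k)\|\ge1$ for all $k$.*

*Proof.* *Step 1, the model.* The sites are a ring $\mathbb Z/p\mathbb Z$ of even length $p=3m+3$, and one further site $*$. Define a symmetric matrix $A$ by the following table. All other entries, including the row and column of $*$, are zero.

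| | $A_{jj}$ | $A_{j,j+1}$ | $A_{j,j+m}$ | $A_{j,j+m+1}$ |
|---|---|---|---|---|
| $j$ even | $15$ | $-9$ | $-60$ | $-63$ |
| $j$ odd | $90$ | $-3$ | $-60$ | $-120$ |

Let $A_d$ be the diagonal part of $A$, and let $h$ be a vector to be chosen. Put

$$
H=\tfrac12\operatorname{diag}(h),\qquad V=60\,\mathbf 1\mathbf 1^T+\big[60I+\tfrac14(A+A_d)\big].
$$

The matrix in brackets is strictly diagonally dominant with positive diagonal, so $V$ is positive definite. All entries of $V$ are at least $30$. When $\operatorname{tr}D=1$,

$$
E(D)=120+h^T\rho+\tfrac12\rho^TA\rho-\sum_{i\ne j}V_{ij}D_{ij}^2 .
$$

We use this expression as $E$. On $K$ this changes the gradient by a multiple of the identity, which has no effect on the iteration or the gap.

The absolute row sums of $A$ are at most $462$, and $2V_{ij}\le120$ for $i\ne j$. So we may take $L=462$. At a diagonal $D$ the gradient is the diagonal matrix with entries $h+A\rho$.

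*Step 2, the cycle.* First let $h=0$, and suppose the list consists of the ring sites $k-m,\dots,k$. Its two ends have opposite parity.

On the segment joining the ends, $\rho^TA\rho$ has minimum $-10$. This is attained only with weight $2/3$ on the even end and $1/3$ on the odd end. The block of $A$ for the interior sites is positive definite, and the entries joining ends to interior sites are at least $-9$. If the ends carry total weight $t$, it follows that

$$
\rho^TA\rho\ge-10t^2-18t(1-t)\ge-10+10(1-t)^2 .
$$

So this mixture of the ends is the unique minimizer on the convex hull of the list.

At the minimizer, all entries of $A\rho$ are at least $-10$, except for the following six.

| site | $k+1$ | $k-m-1$ | $k+m+1$ | $k-2m-1$ | $k+m$ | $k-2m$ |
|---|---|---|---|---|---|---|
| $k$ even | $-46$ | $-45$ | $-42$ | $-40$ | $-40$ | $-20$ |
| $k$ odd | $-43$ | $-42$ | $-40$ | $-42$ | $-20$ | $-40$ |

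These sites are distinct modulo $p$. Thus site $k+1$ is returned, with gap one.

As $h\to0$, all minimizers of the subproblem tend to the unique one just found. There are only $p$ lists to consider. Hence, for all sufficiently small $h$, site $k+1$ is still returned, with gap at least $\gamma=1/2$. The window then moves around the ring forever.

*Step 3, the start.* For $1\le k\le m$, let $A_k$ be the block of $A$ on sites $1,\dots,k$. It is tridiagonal with negative off-diagonal entries, and $A_k\mathbf 1\ge3\cdot\mathbf 1$. Hence $A_k^{-1}$ is entrywise positive, with column sums at most $1/3$. Also

$$
(A_k^{-1})_{11}=\max_{z\in\mathbb R^k}\,(2z_1-z^TA_kz)
$$

is nondecreasing in $k$.

For small $\delta>0$ set

$$
h_*=0,\qquad h_1=-\delta,\qquad h_2=\dots=h_m=0,\qquad h_{m+1}=60\,\delta\,(A_m^{-1})_{11},
$$

and set $h_j=40\delta$ at the remaining sites. Start from $*$. The first gradient is $h$, so site $1$ is returned.

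Suppose the list is $(*,1,\dots,k)$ with $1\le k\le m$. The minimizer has weights $\delta A_k^{-1}e_1$ on sites $1,\dots,k$. These sum to at most $\delta/3$, and the remaining weight is on $*$. The gradient is:

- zero on the listed sites;
- $A_{k,k+1}\rho_k<0$ at site $k+1$, where for $k=m$ we use $h_{m+1}=60\rho_1$;
- zero at sites $k+2,\dots,m$;
- $h_{m+1}-60\rho_1\ge0$ at site $m+1$, if $k<m$;
- at least $40\delta-120\delta/3=0$ elsewhere.

So site $k+1$ is the unique lowest site. At step $m$ the site $*$ is deleted, and the list becomes $(1,\dots,m+1)$. For $\delta$ small enough, Step 2 applies from then on. The returned site is never in the current list, so $\|F(x_k)\|\ge1$ throughout. ∎

The gaps in the first $m+1$ steps of this example are positive but not uniform in $m$. All its density and Fock matrices are diagonal, so a stopping test based only on their commutator would accept iterates that do not solve (1.2).

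## 4. Conclusions.

Under a gap condition, energy-minimizing EDIIS needs neither a contraction nor a convex energy. With the least-weight rule, $m+1>L/\gamma$ guarantees vanishing residuals, and for Hartree–Fock it guarantees convergence of the iterates. No deletion rule has a better threshold.

The sliding window converges from a single start if an error bound holds and the depth is large enough. For general nonconvex energies, no depth determined by $L/\gamma$ alone makes it globally convergent. These results argue for deleting by weight instead of by age.

Two questions remain open. We do not know whether the logarithm in Theorem 2.5 is necessary. We also do not know whether the sliding window can fail at arbitrarily large depths on Hartree–Fock models with a single start and $L/\gamma$ uniformly bounded from the first step.

## References

[1] T. Ayral, E. Cancès, F. M. Faulstich, L. Lin, and A. Negre, *A quadratic Grassmann manifold optimization problem arising from quantum embedding methods*, arXiv:2603.17080, 2026.

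[2] W. Bian and X. Chen, *Anderson acceleration for nonsmooth fixed point problems*, SIAM J. Numer. Anal., 60 (2022), pp. 2565–2591.

[3] W. Bian, X. Chen, and C. T. Kelley, *Anderson acceleration for a class of nonsmooth fixed-point problems*, SIAM J. Sci. Comput., 43 (2021), pp. S1–S20.

[4] W. Bian and Z. Li, *A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems*, arXiv:2609.28950, 2026.

[5] E. Cancès and C. Le Bris, *Can we outperform the DIIS approach for electronic structure calculations?*, Int. J. Quantum Chem., 79 (2000), pp. 82–90.

[6] E. Cancès and C. Le Bris, *On the convergence of SCF algorithms for the Hartree–Fock equations*, M2AN Math. Model. Numer. Anal., 34 (2000), pp. 749–774.

[7] E. Cancès, G. Kemlin, and A. Levitt, *Convergence analysis of direct minimization and self-consistent iterations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 243–274.

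[8] X. Chen and C. T. Kelley, *Convergence of the EDIIS algorithm for nonlinear equations*, SIAM J. Sci. Comput., 41 (2019), pp. A365–A379.

[9] A. J. Garza and G. E. Scuseria, *Comparison of self-consistent field convergence acceleration techniques*, J. Chem. Phys., 137 (2012), 054110.

[10] D. W. Hearn, S. Lawphongpanich, and J. A. Ventura, *Restricted simplicial decomposition: Computation and extensions*, Math. Programming Stud., 31 (1987), pp. 99–118.

[11] C. A. Holloway, *An extension of the Frank and Wolfe method of feasible directions*, Math. Program., 6 (1974), pp. 14–27.

[12] K. N. Kudin, G. E. Scuseria, and E. Cancès, *A black-box self-consistent field convergence algorithm: One step closer*, J. Chem. Phys., 116 (2002), pp. 8255–8261.

[13] S. Lacoste-Julien and M. Jaggi, *On the global linear convergence of Frank–Wolfe optimization variants*, in Advances in Neural Information Processing Systems 28, 2015.

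[14] E. S. Levitin and B. T. Polyak, *Constrained minimization methods*, USSR Comput. Math. Math. Phys., 6 (1966), pp. 1–50.

[15] A. Levitt, *Convergence of gradient-based algorithms for the Hartree–Fock equations*, ESAIM Math. Model. Numer. Anal., 46 (2012), pp. 1321–1336.

[16] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES, Bures-sur-Yvette, 1965.

[17] S. Pollock and L. G. Rebholz, *Anderson acceleration for contractive and noncontractive operators*, IMA J. Numer. Anal., 41 (2021), pp. 2841–2872.

[18] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735, 2026.

[19] S. Shalev-Shwartz, N. Srebro, and T. Zhang, *Trading accuracy for sparsity in optimization problems with sparsity constraints*, SIAM J. Optim., 20 (2010), pp. 2807–2832.

[20] J. Zhang, B. O'Donoghue, and S. Boyd, *Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations*, SIAM J. Optim., 30 (2020), pp. 3170–3197.

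[21] S. Zhou, S. Gupta, and M. Udell, *Limited memory Kelley's method converges for composite convex and submodular objectives*, in Advances in Neural Information Processing Systems 31, 2018.
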